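# When Does a Perfectly Balanced Control Group Exist? A Sharp Threshold for Balance Optimization Subset Selection on Random Data

Claude

*Autonomous unpublished manuscript*

Balance optimization seeks a subset of controls that reproduces the treatment group's histograms on chosen clusters of covariates. Deciding whether such a subset exists is NP-hard. This paper settles the question asymptotically for independent samples from positive continuous densities on the unit cube, with equal-width bins, a fixed number of covariates, and a fixed ratio of controls to treated units. Under an overlap condition that concerns only the balanced marginals, with probability tending to one, perfect balance is attainable if and only if no single bin holds more treated units than controls. With $N$ treated units and largest cluster size $d$, the sharp threshold is $(hN/\log N)^{1/d}$ bins per covariate, for an explicit constant $h$. Above the threshold, and within any constant factor of it, the number of treated units that must be discarded is asymptotically the sum of the bin excesses. The results determine feasibility and the optimal value. They do not give an efficient algorithm for finding the subset.

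*Subject classifications:* causal inference; fine balance; random integer programs; thresholds.

## 1. Problem Description

In a randomized experiment, the design makes the treatment and control groups comparable. In an observational study, the investigator must build comparable groups from whatever units are available. Exact matching does so by finding a twin for every treated unit, and twins become scarce as covariates are added, even when covariate values are coarsened into bins (Iacus et al. 2012).

A less demanding goal is agreement between the groups' histograms. Rosenbaum et al. (2007) introduced this requirement, called *fine balance*, for one covariate. Nikolaev et al. (2013) made it the basis of *Balance Optimization Subset Selection with Bins* (BOSS-B), which balances any chosen family of marginal and joint histograms. Cardinality matching (Zubizarreta et al. 2014) imposes balance constraints and discards as few treated units as possible. The selection problem is polynomially solvable for two marginal histograms and NP-hard for three (Bennett et al. 2020, Hochbaum and Rao 2020; see also Sauppe et al. 2014).

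Nikolaev et al. (2013) prove that, for separable Lipschitz responses, the bias of a *perfectly optimized* control group, one whose histograms agree exactly with those of the treatment group, vanishes as the bins are refined. Their theorem presupposes that such groups exist. Their heuristic found them with up to 32 bins on three covariates, but with no more than four bins on ten, and a heuristic cannot distinguish solutions that are absent from solutions that are hard to find. They also identify the unknown level of optimal balance as a basic weakness of matching practice. Later statistical work gives sufficient conditions for approximate balance with replacement (Wang and Zubizarreta 2019), and studies pair matching when controls are locally scarce (Sävje 2022) or abundant everywhere (Jin 2026). It does not locate the limit of exact balance.

The closest mathematical results concern random integer programs with $m$ constraints. Fourier methods produce exact or nearly exact solutions when the number of columns is at least quadratic in $m$ (Hoberg and Rothvoss 2019, Franks and Saks 2020, Borst et al. 2023). Altschuler and Niles-Weed (2022) obtain discrepancy at most one with order $m\log m$ columns when the entries are independent Bernoulli or Poisson variables. Bansal and Meka (2020) obtain fractional solutions with order $m\log^2m$ sparse columns. Kahn (2022) shows that local obstructions decide the existence of perfect matchings in random hypergraphs, and Keevash (2022) and Jain and Pham (2024) find the order of the threshold for Latin squares. In BOSS-B, the targets are random and uneven, the covariates are dependent, and overlapping clusters create many linear relations among the constraints.

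This paper shows that local obstructions nevertheless decide BOSS-B, for every fixed family of clusters, under the sampling and overlap assumptions of §2. A solution exists with probability tending to one unless some bin is short of controls. The threshold therefore occurs at order $m\log m$ units for $m$ bins, and its leading constant is determined.

Section 2 states the results. Section 3 shows that a thin random reserve of controls can cancel a small imbalance exactly. Section 4 uses such reserves to prove the theorems, and §5 lists open questions. The contribution is asymptotic and concerns existence, with the number of covariates held fixed.

## 2. Perfect Balance

### 2.1. Modeling the Selection Problem

Write $[n]=\{1,\ldots,n\}$. Fix $K$ covariates and a family $\mathbf D$ of nonempty *clusters* $D\subseteq[K]$, and let $d$ be the largest cluster size. Each covariate ranges over $[0,1]$, which is cut into $R$ equal intervals. A *bin* of cluster $D$ specifies one interval for each covariate in $D$. Let $\mathcal N(\mathcal S,b)$ be the number of units of a set $\mathcal S$ in bin $b$.

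**Given:** a treatment group $\mathcal T$ of size $N$ and a control pool $\mathcal C$.

**Objective:** find $\mathcal T'\subseteq\mathcal T$ and $\mathcal C'\subseteq\mathcal C$ that minimize $|\mathcal T\setminus\mathcal T'|$, subject to $\mathcal N(\mathcal T',b)=\mathcal N(\mathcal C',b)$ for every bin of every cluster.

Denote the minimum by $\mathrm{OPT}$. BOSS-B has a perfectly optimized solution exactly when $\mathrm{OPT}=0$. Define

$$x_b=\mathcal N(\mathcal T,b)-\mathcal N(\mathcal C,b),\qquad Z=\sum_b x_b^+,$$

where the sum runs over the bins of all clusters and $x^+=\max(x,0)$. A bin with $x_b>0$ is *overfull*. An overfull bin rules out a perfectly optimized solution.

### 2.2. The Role of Overlap

**Assumption 1 (Sampling).** *The $N$ treated units and $\lceil\kappa N\rceil$ controls have independent covariate vectors, with densities $f$ and $g/\kappa$, respectively. The constant $\kappa$ and the functions $f,g$ are fixed, and $f,g$ are continuous and positive on $[0,1]^K$.*

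For a function $\phi$ on $[0,1]^K$, let $\phi_D$ be its marginal, obtained by integrating out the coordinates outside $D$.

**Assumption 2 (Marginal Overlap).** *There are $\eta>0$ and a measurable $w:[0,1]^K\to[\eta,1-\eta]$ such that*

$$(wg)_D=f_D\quad\text{almost everywhere, for every }D\in\mathbf D.\tag{1}$$

The value $w(x)$ is a probability of selecting a control with covariates $x$. Assumption 2 holds if $f<g$ everywhere, but it also allows regions in which treated units outnumber controls. For example, suppose that the clusters are single covariates and $g\equiv\kappa>1$. Then $w=1/\kappa$ works for every $f$ with uniform marginals, whatever its dependence structure.

Assumption 2 gives $f_D\le(1-\eta)g_D$, so the following quantities are positive:

$$h=\min_{D\in\mathbf D,\ |D|=d}\ \min_x\Big(\sqrt{g_D(x)}-\sqrt{f_D(x)}\Big)^2,\qquad R^*=\Big(\frac{hN}{\log N}\Big)^{1/d}.$$

### 2.3. Theoretical Limits of BOSS-B

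An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every sequence $R=R(N)$, w.h.p. a perfectly optimized solution exists if and only if no bin is overfull. For fixed $\epsilon>0$, w.h.p. such a solution exists if $R\le(1-\epsilon)R^*$, and w.h.p. none exists if $R\ge(1+\epsilon)R^*$.*

The same bin counts give the optimal value after perfect balance is lost.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\alpha=(R^*/R)^d$ stays in a fixed compact subinterval of $(0,\infty)$. There is $c>0$, depending only on that interval and the model, such that w.h.p.*

$$|\mathrm{OPT}-Z|\le N^{1-\alpha-c}.$$

*In particular, $\mathrm{OPT}=Z$ w.h.p. if $\alpha>1-c$. If $\limsup\alpha<1$, then $\mathrm{OPT}/Z\to1$ in probability.*

Without Assumption 2, the answer comes from a linear program for the population. Let $V$ be the supremum of $\int uf$ over measurable $u,w:[0,1]^K\to[0,1]$ with $(uf)_D=(wg)_D$ for all $D\in\mathbf D$.

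**Theorem 3.** *Suppose that Assumption 1 holds, $R\to\infty$, and $R^d=O(N/\log N)$. Then $\mathrm{OPT}/N\to1-V$ in probability.*

The supremum is attained, by weak compactness. Hence, in this range, a positive fraction of the treatment group must be discarded unless some $w$ with values in $[0,1]$ satisfies (1). Assumption 2 is thus necessary apart from its margin $\eta$.

## 3. Absorption Approach

Selecting controls at random according to $w$ gives approximate balance. The difficulty is to remove the remaining error exactly, using only an arbitrarily small fraction of the pool.

Setting units aside for this purpose is the absorbing method (Rödl et al. 2006). Lemmas 2 and 3 are relatives of the integral designs of Graver and Jurkat (1973) and their bounded versions in Keevash (2014). Lemma 5 uses the decomposition of Mineka (1973), and Lemma 6 uses detailed balance (Hastings 1970). The use of many sub-boxes to strengthen a weak estimate resembles the boosting argument of Abbe and Sandon (2023).

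### 3.1. Notation

From here through §4.2, $\lambda=N/R^d$ lies between two fixed positive multiples of $\log N$, and $N$ is taken large after all constants are chosen. An event holds *with very high probability* (w.v.h.p.) if it fails with probability $O(N^{-2})$.

Each unit occupies a *cell* $z\in[R]^K$. A *face* is a subset of a cluster, possibly empty, and $\Delta$ is the set of faces. Extend the term *bin* to every set $b=\{z:z_S=\beta\}$ with $S\in\Delta$. Its *level* is $|S|$, and $n_b=N/R^{|S|}$. Bins of level $d$ are *top bins*. There are $O(N)$ bins in all.

Let $a(z)$ be the indicator vector of the bins containing $z$, let $a(\mathcal S)$ be its sum over a set of units, and let $\Lambda$ be the lattice generated by the vectors $a(z)$. Write $(z_U,y)$ for the cell that agrees with $z$ on $U$ and with $y$ elsewhere. For a bin $b$ of face $S$, write $y^b$ for the cell of $b$ that agrees with $y$ outside $S$. Define

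$$\nabla_S(z,y)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}a(z_U,y).\tag{2}$$

On any face that does not contain $S$, these terms cancel in pairs. In particular, $\nabla_S=0$ for $S\notin\Delta$. Möbius inversion gives $a(z)=\sum_{S\in\Delta}\nabla_S(z,y)=\sum_{U\in\Delta}\pi_Ua(z_U,y)$, with integers $\pi_U$ depending only on $\Delta$. Writing $\pi_b$ for the coefficient of the face of $b$, linearity yields

$$v=\sum_b\pi_b\,v(b)\,a(y^b)\qquad\text{for all }v\in\Lambda\text{ and all cells }y.\tag{3}$$

Set $q=2\sum_U|\pi_U|$. For $v=\pm a(z)$ or $v=a(z)-a(z')$, expression (3) is a sum of at most $q$ terms $\pm a(y^b)$.

A *line* consists of $R$ top bins of one face that agree in all but one coordinate. A set $B$ of top bins is *sparse* if it has at most $R/\log N$ members on each line. Throughout this section $B$ is a fixed sparse set, and no constant depends on it. A cell or unit is *clean* if it lies in no member of $B$.

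For a fixed integer $P$, divide $[R]$ into $P$ nearly equal intervals. Their products are the $P^K$ *boxes*. Two boxes are *near* if they differ in at most $d-1$ factors. For any bin $b$, and $y$ uniform in a box or in $[R]^K$,

$$\Pr(y^b\text{ lies in a member of }B\text{ other than }b)=o(1).\tag{4}$$

Indeed, every other face of size $d$ has a coordinate outside the face of $b$, and varying this coordinate moves along a line.

### 3.2. Decomposing an Imbalance

A list of cells has *load* $\delta$ if each bin $b$ contains at most $\delta n_b$ of them.

**Lemma 1.** *For all $A\ge1$ and $\delta'>0$ there is $\delta>0$ with the following property. Take a list of bins in which each $b$ occurs at most $\delta n_b$ times, divided into groups of size at most $A$. Give each group an independent random cell $y$ with point probabilities at most $AR^{-K}$, and replace each $b$ in the group by $y^b$. W.v.h.p. the resulting list has load $\delta'$.*

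**Proof.** Fix a bin $b'$ of face $S'$. At most $\delta N/R^{|S\cap S'|}$ listed bins of face $S$ meet $b'$. Each produces a cell of $b'$ with probability at most $AR^{-|S'\setminus S|}$. The expected count is therefore at most $A|\Delta|\delta n_{b'}$. By Chernoff's inequality, the count exceeds $\delta'n_{b'}$ with probability at most $(eA|\Delta|\delta/\delta')^{\delta'n_{b'}/A}$. Because $n_{b'}\ge\lambda$, this is at most $N^{-3}$ for small $\delta$. □

A *cube* on $[R]^s$ is a tensor product of $s$ differences of standard basis vectors. For $s=0$, a cube is the number $1$ or $-1$.

**Lemma 2.** *Let $\phi$ be an integer array on $[R]^s$, $s\le d$, with entries at most $\ell$ in absolute value and zero sums along every coordinate. Then $\phi$ is a sum of cubes such that each index lies in the support of $O(\ell+1)$ of them.*

**Proof.** The case $s=0$ is immediate. For large $R$ there is a 4-regular graph on $[R]$ in which every set of $j\le R/2$ vertices has at least $cj$ boundary edges, with $c>0$ absolute (Bollobás 1988). Orient its edge set $E$, and let $\partial$ be its incidence matrix. By the max-flow min-cut theorem, a zero-sum vector bounded by $\ell$ is the image under $\partial$ of a flow bounded by $\ell/c$.

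Apply this fact along the first coordinate of $\phi$, and then subtract averages along each remaining coordinate. The subtraction leaves the image unchanged and restores the zero sums. Repeating for each coordinate gives a real array $\psi$ on $E^s$ with $\partial^{\otimes s}\psi=\phi$ and $\|\psi\|_\infty=O(\ell)$.

Routing along a spanning tree in each coordinate gives an integer solution $\psi_0$ of the same equation. The kernel of a tensor product of maps is the sum of the kernels in the separate coordinates. Hence $\psi-\psi_0=\sum_{k=1}^s\zeta_k$, where every fiber of $\zeta_k$ in direction $k$ is a circulation. By integrality of network flows, each fiber can be rounded to an integer circulation, changing each entry by less than one. The result is an integer solution within $s$ of $\psi$ in every entry. Its entries are the signed multiplicities of the cubes indexed by $E^s$, and each index of $[R]^s$ belongs to $4^s$ of these cubes. □

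A *defect* is a nonzero vector $\pm a(z)$ or $a(z)-a(z')$ that vanishes on $B$. A list of defects has *load* $\delta$ if $\sum_v|v(b)|\le\delta n_b$ for all $b$.

**Lemma 3.** *For every $\delta'>0$ there is $\delta>0$ such that any $r\in\Lambda$ that vanishes on $B$ and satisfies $|r(b)|\le\delta n_b$ for all $b$ is the sum of a list of defects with load $\delta'$.*

**Proof.** Process the faces in order of increasing size. Maintain a representation $r=\sum_j\pm a(z_j)+r'$ in which $r'$ vanishes on the processed faces. Suppose that the cells $z_j$ have load $\delta_1\ge\delta$ and that $S$ is next. The entries of $r'$ on $S$ are bounded by $2\delta_1n_b$. Their sums along each coordinate are entries of $r'$ on smaller faces, and so are zero. Decompose this array by Lemma 2.

Give each cube an independent uniform cell $y$, and replace its bins $b$ by the cells $y^b$, keeping their signs. The signed sum of these vectors $a(y^b)$ equals the cube on $S$ and vanishes on every face not containing $S$. Adding the cells to the list therefore clears $S$ without disturbing earlier faces. By Lemma 1, some outcome has any prescribed positive load, provided that $\delta_1$ is small enough. Choosing the finitely many constants in reverse order gives $r=\sum_j\pm a(z_j)$ with arbitrarily small load.

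For each $j$, draw $y_j$ uniformly among the cells such that, for every bin $b\ni z_j$, the cell $y_j^b$ lies in no member of $B$ other than $b$. Almost all cells qualify, by (4). Expand $a(z_j)$ by (3) with $y_j$. By Lemma 1, the resulting signed cells can be taken to have load $\delta'$. Each lies in at most one member of $B$. Because $r$ vanishes on $B$, the cells in each member of $B$ can be paired with opposite signs. The pairs that do not cancel, together with the clean cells, give the defects. □

### 3.3. Absorbing One Unit

Put $\rho=R/P$. A *block of rate $\mu$* on a box $Q$ has an independent Poisson number of units, with mean $\mu\rho^{d-K}$, at each clean cell of $Q$. Each unit is independently *on* with probability $1/2$. Let $W$ be the sum of $a(\cdot)$ over the units that are on, and let $\nu$ be its law given the positions of the units. The next lemma shows that one additional unit barely changes this law.

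**Lemma 4.** *There is a constant $\mu$, not depending on $P$, such that for every box $Q$ and every clean $z\in Q$, the expected total variation distance between $\nu$ and its translate by $a(z)$ is at most $1/(2q)$.*

**Proof.** All mutual informations below are conditional on positions. For a fair bit $\xi$ and any cell $z\in Q$, let

$$\iota_\mu(z)=I(\xi;W+\xi a(z))\le\log2.$$

Adding independent noise cannot increase information, so $\iota_\mu$ is nonincreasing in $\mu$. For independent bits $\boldsymbol\xi=(\xi_1,\ldots,\xi_k)$ and any $Y$, the chain rule gives

$$\sum_jI(\xi_j;Y)\le I(\boldsymbol\xi;Y)\le\sum_jI\big(\xi_j;Y\mid(\xi_i)_{i\ne j}\big).\tag{5}$$

Consider the average of $\iota_\mu(y^b)$ over $y\in Q$. Maximize it over sparse sets $B$, boxes $Q$, and bins $b\notin B$ of level $s$ that meet $Q$. Take the limit superior in $N$ and then the supremum over $P$, and call the result $e_s(\mu)$. It will be shown that, for $t\ge2$,

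$$e_s(2^d\mu+2^{K+3}t)\le\frac{C\log t}{t}+2^d\max_{s'<s}e_{s'}(\mu),\tag{6}$$

where $C$ depends only on $K$ and the last term is absent for $s=0$.

Fix such a bin $b$, with face $S$, and put $k=\lceil t\rho^{d-s}\rceil$. Draw independent uniform clean cells $u_1,\ldots,u_k$ from $b\cap Q$ and a uniform cell $x\in Q$. These cells are counted among the positions. Set $y_j=(x_S,u_j)$. By (4), the law of each $y_j$ is within $o(1)$ of uniform on $Q$ in total variation. Take independent blocks of rate $\mu$, with sums $W_U$ for $U\subsetneq S$, and put

$$Y=\sum_{U\subsetneq S}W_U+\sum_j\xi_ja(u_j).$$

By (2), $Y=G+\sum_UY_U$, where

$$G=\sum_j\xi_j\nabla_S(u_j,y_j),\qquad Y_U=W_U-(-1)^{|S\setminus U|}\sum_j\xi_j\,a\big(y_j^{b_U}\big),$$

and $b_U$ is the bin of face $U$ containing $b$.

Given the positions, $G$ is determined by the counts of the cells $u_j$ with $\xi_j=1$ in the bins of faces containing $S$. At most $p=\lceil|\Delta|(2\rho)^{d-s}\rceil$ such bins meet $b\cap Q$, and the counts total at most $|\Delta|k$. The entropy of $G$ is thus at most $\log\binom{|\Delta|k+p}{p}=O(k\log t/t)$.

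The vectors $Y_U$ are independent given $\boldsymbol\xi$, so $I(\boldsymbol\xi;Y)$ is at most this entropy plus $\sum_UI(\boldsymbol\xi;Y_U)$. Apply the right side of (5) to each $Y_U$ and the left side to $Y$. By symmetry in $j$,

$$I(\xi_k;Y)\le O(\log t/t)+2^d\max_{s'<s}e_{s'}(\mu)+o(1).$$

A block of rate $2^d\mu+2^{K+3}t$ contains the blocks $W_U$ and an independent block of rate $2^{K+3}t$. The latter has at least $2k$ units in $b$ on average, so it supplies $u_1,\ldots,u_{k-1}$ except with probability $O(1/t)$. Its other units only add noise. Finally, $u_k$ is within $o(1)$ of uniform on $b\cap Q$. This proves (6), and induction gives $e_s(\mu)\to0$ as $\mu\to\infty$ for all $s\le d$.

By Pinsker's and Jensen's inequalities, translation by $\pm a(z')$ moves $\nu$ by at most $\sqrt{2\iota_\mu(z')}$ in expected total variation. For clean $z\in Q$, expand $a(z)$ by (3), apply the triangle inequality, and average over $y\in Q$. The expected distance is at most $q\sqrt{2\max_se_s(\mu)}+o(1)$. □

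Fix this $\mu$. An *absorber* for $Q$ consists of $L$ independent blocks on each box near $Q$. From now on, $W$ and $\nu$ refer to the sum over a whole absorber. Every point in the support of $\nu$ is $a(\cdot)$ of a subset of its units.

**Lemma 5.** *Let $y,y'\in Q$, let $b$ be a bin for which $y^b$ and $(y')^b$ are clean, and put $v=a(y^b)-a((y')^b)$. There are absolute constants $C_1,c_1>0$ such that*

$$\Pr\Big(\frac{\nu(W+v)}{\nu(W)}\notin\Big[\frac34,\frac43\Big]\Big)\le C_1e^{-c_1L}.$$

**Proof.** Assume $v\ne0$, and let $S$ be the face of $b$. A bin $b'$ with $v(b')\ne0$ is not in $B$, and its face $S'$ is not contained in $S$. For $x\in Q$, the cell $x^{b'}$ can leave the intervals of $Q$ only in the coordinates $S\cap S'$, of which there are at most $d-1$. By (3) and (4), $v$ is therefore a signed sum of at most $q$ vectors $a(z)$, with each $z$ clean and in a box near $Q$.

Write $W=W_1+\cdots+W_L$, where $W_l$ uses one block from each near box and has conditional law $\nu_l$. Put $o_l(p)=\min\{\nu_l(p),\nu_l(p+v)\}$ for $p\in\Lambda$. Lemma 4 gives $E\sum_po_l(p)\ge1/2$. Also, $\nu_l(p)\ge(o_l(p)+o_l(p-v))/2$. Hence $W_l$ can be generated so that, with probability $\sum_po_l(p)$, it is a random vector plus $v$ times an independent fair bit.

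It follows that $\nu$ is a mixture of translates of the laws of $v\cdot\mathrm{Bin}(L',1/2)$. After averaging over positions, $L'$ is a sum of $L$ independent indicators, each with mean at least $1/2$. Define

$$\Psi_\pm(\nu)=\sum_p\big(\nu(p)-1.1\,\nu(p\pm v)\big)^+.$$

These functionals are convex and translation invariant. For the binomial law they are $O(e^{-cL'})$, because consecutive probabilities differ by a factor above $1.1$ only in the tails. Thus $E\Psi_\pm(\nu)=O(e^{-c_1L})$. Given the positions, the probability in the lemma is at most $6(\Psi_+(\nu)+\Psi_-(\nu))$. □

The next lemma allows one absorber to be used any number of times without changing its law.

**Lemma 6.** *Let $W$ have law $\nu$, and let $v_0,v_1,v_2\in\Lambda$ be exchangeable and independent of $W$. There is a randomized choice of $j\in\{0,1,2\}$ such that $W+v_0-v_j$ has law $\nu$. Moreover, $j=0$ only if $\nu(W+v_0-v_i)/\nu(W)\notin[3/4,4/3]$ for $i=1$ or $i=2$.*

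**Proof.** Put $Y=W+v_0$ and $p_i=\nu(Y-v_i)$. If $p_0,p_1,p_2$ violate a triangle inequality, take $j=0$. This cannot happen when both ratios lie in $[3/4,4/3]$. Otherwise, take $j=1$ with probability $(p_0+p_1-p_2)/(2p_0)$ and $j=2$ with the remaining probability.

On the event $j=1$, the joint mass of $(v_0,v_1,v_2,Y)$ is the mass of $(v_0,v_1,v_2)$ times $(p_0+p_1-p_2)/2$. This is unchanged by swapping $v_0$ and $v_1$, and the swap interchanges $W$ and $W+v_0-v_1$. The case $j=2$ is the same, and $W$ does not move when $j=0$. □

### 3.4. Absorbing the Whole Imbalance

Set $L=\lceil3\log N/(c_1P^K)\rceil$ and fix $\theta>0$. A *reserve* has the following independent parts for each box $Q$:

- $q$ absorbers for $Q$;
- for each bin $b\notin B$ and each sign, a list of *helpers* of fixed length at least $\theta n_b$, placed independently and uniformly on the clean cells $y^b$ with $y\in Q$.

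Its *initial selection* $I$ consists of the absorber units that are on and the helpers with negative sign.

**Proposition 1.** *For fixed $P$ and $\theta$ there is $\delta>0$ with the following property. If a fixed $r\in\Lambda$ vanishes on $B$ and satisfies $|r(b)|\le\delta n_b$ for all $b$, then w.v.h.p. the reserve has a subset $J$ with $a(J)=a(I)+r$.*

**Proof.** Write $r$ as a sum of defects by Lemma 3. There is one round for each box $Q$, which uses only the parts of the reserve belonging to $Q$. The defects entering a round are therefore independent of those parts. For the moment, extend every helper list indefinitely by imaginary units.

For an entering defect $v$, let

$$\mathcal Y(v)=\{y\in Q:\ y^b\text{ is clean whenever }v(b)\ne0\}.$$

By (4), this set contains a fraction $1-o(1)$ of $Q$. Draw $y$ uniformly from it and expand $v$ by (3). Assign the terms, of which there are at most $q$, to distinct absorbers.

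For a term $\pm a(y^b)$, inspect the uninspected helpers in the list for $Q$, $b$, and that sign, in order. From each helper form $\tilde y\in Q$ by replacing its coordinates in the face of $b$ with fresh uniform coordinates from $Q$. Accept the helper if $\tilde y\in\mathcal Y(v)$, and stop after two acceptances. An accepted $\tilde y$ is uniform on $\mathcal Y(v)$. Hence $z_0=y^b$ and the accepted helpers $z_1,z_2$ are independent and identically distributed. Triples belonging to different defects are independent.

Apply Lemma 6 with $v_i=\pm a(z_i)$. If $j\ne0$, change the absorber's selection so that its sum becomes $W+v_0-v_j$. Also select helper $z_j$ if the sign is positive, or deselect it if the sign is negative. The total change is exactly $\pm a(z_0)$. If $j=0$, pass $\pm a(z_0)$ to the next round as a defect.

By Lemma 6 and induction, each absorber's sum retains law $\nu$ and is independent of its next triple. By Lemma 5, each term is passed on with probability at most $2C_1e^{-c_1L}$. There are $O(N)$ initial defects, so the expected number left after the last round is

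$$O(N)\,\big(2qC_1e^{-c_1L}\big)^{P^K}=O(N^{-2}).$$

It remains to show that no imaginary helper is inspected. The defects leaving a round come from the cells $y^b$ drawn in that round. Apply Lemma 1 to the rounds, choosing constants in reverse order. For small $\delta$, w.v.h.p. the defects entering every round have load $\theta/(4q)$. A list for bin $b$ then needs at most $\theta n_b/2$ acceptances. It can run out only if at least $\theta n_b/2$ of its first $\lceil\theta n_b\rceil$ helpers are rejected. Each rejection has conditional probability $o(1)$, so this has probability at most $2^{\theta n_b+1}o(1)^{\theta n_b/2}\le N^{-3}$. A union bound over the $O(N)$ lists completes the proof. □

## 4. Probabilistic Analysis

Proposition 1 requires the imbalance to be independent of the reserve. However, a reserve's initial selection contributes to the imbalance. Two reserves are therefore used, each correcting for the other, as in cross-fitting (Chernozhukov et al. 2018).

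### 4.1. Probabilistic Setup

Replace the samples by independent Poisson processes with intensities $Nf$ and $Ng$. Conditioning on the totals $N$ and $\lceil\kappa N\rceil$, an event with probability of order $1/N$, recovers Assumption 1. Thus an event that holds w.v.h.p. in the Poisson model holds w.h.p. in the original model.

In §§4.1 and 4.2, $f$ and $g$ need only be measurable, bounded above and away from zero, and satisfy Assumption 2. The *intensity* of a process at a cell will mean its expected count divided by $NR^{-K}$, and functions are identified with their cell averages. Choose $\gamma>0$ such that $f$, $wg$, and $(1-w)g$ are all at least $10\gamma$. Choose $\varepsilon\in(0,\gamma)$ so small that a Poisson process of intensity at most $2\varepsilon$ has, w.v.h.p., at most $\gamma\lambda$ units in every top bin.

A *raw reserve* has the absorbers of §3.4, built with $B=\varnothing$. Each box is near at most $2^KP^{d-1}$ boxes, so these absorbers have total intensity at most

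$$\frac{2^KP^{d-1}\,qL\,\mu\,(R/P)^{d-K}}{NR^{-K}}=O\Big(\frac{\log N}{P\lambda}\Big).\tag{7}$$

The implied constant does not depend on $P$. Fix $P$ so that (7) is at most $\varepsilon/2$. This saving is the purpose of the boxes.

For each box $Q$, bin $b$, and sign, the raw reserve also has a Poisson list of helpers, with intensity $\varepsilon/(4|\Delta|P^K)$ on the cells $y^b$, $y\in Q$. The whole raw reserve then has intensity at most $\varepsilon$. Each list has mean length at least $3\theta n_b$, for a constant $\theta>0$. Take $\delta$ from Proposition 1, and put $\delta_0=\min(\delta,\theta,\gamma)/4$.

By independent random labeling, split the data into the following independent Poisson processes, for $i=1,2$:

- treated units $T_i$, with intensity $f/2$;
- raw reserve $i$, made of controls, with initial selection $I_i$;
- provisionally selected controls $F_i$, with intensity $wg/2$ minus that of $I_{3-i}$;
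- spare controls $U_i$, with intensity $(1-w)g/2$ minus that of the part of raw reserve $i$ outside $I_i$.

The control intensities add up to $g$, and those of $F_i$ and $U_i$ are at least $4\gamma$. By (1),

$$E\big[a(T_i)-a(F_i)-a(I_{3-i})\big]=0.\tag{8}$$

A count *deviates* if it is more than $\delta_0\lambda$ from its mean. A top bin is *bad* if its count of some $T_i$, $F_i$, or $U_i$, or the length of one of its helper lists, deviates. Let $B$ be the set of bad bins. A top bin is *irregular* if it is bad or its count of $I_1$ or $I_2$ deviates. A top bin that is not bad has $x_b\le(-10\gamma+2\varepsilon+6\delta_0)\lambda<0$. Every overfull top bin is therefore bad.

A *slab* is a set of cells obtained by fixing any $d$ coordinates. Top bins are slabs. For a slab $b$, let $s_b$ be the number of its units, treated or control, that lie in an irregular bin other than $b$.

**Lemma 7.** *There is $c_2>0$ such that w.v.h.p. every line has at most $N^{-c_2}R$ irregular bins. Moreover, fix $A>0$ and an integer $k\ge1$. Conditional on the numbers of treated and control units in a slab $b$, if these total at most $A\log N$, then $\Pr(s_b\ge k)\le N^{-c_2k}$.*

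**Proof.** Call a top bin $b'\ne b$ *suspect* if one of the counts defining irregularity, computed without the units of $b$, is more than $\delta_0\lambda/2$ from the mean of the full count. Omitting $b$ changes these means by $O(\lambda/R)$. Poisson tail bounds show that $b'$ is suspect with probability at most $N^{-3c_2}$, for some $c_2\in(0,1/(4d))$. The bins of a line are disjoint, so their counts are independent. Except with probability smaller than every power of $N$, each line therefore has at most $N^{-2c_2}R$ suspect bins. The same argument with no slab omitted proves the first assertion.

The suspect bins are independent of the units in $b$. Reveal these units one at a time. Call a unit *unlucky* if it falls in a suspect bin, or shares a top bin other than $b$ with an earlier unit. Because $f$ and $g$ are bounded above and below, this has conditional probability $O(N^{-2c_2}+\log N/R)=O(N^{-2c_2})$. The probability of $k$ or more unlucky units is $O((N^{-2c_2}\log N)^k)$.

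If fewer than $k$ are unlucky, every other top bin contains at most $k$ units of $b$. Every irregular bin other than $b$ is then suspect, so $s_b<k$. □

Put $k_0=\lceil3/c_2\rceil$ and take $A$ large. W.v.h.p., $B$ is sparse and

$$\text{every slab }b\text{ has at most }A\log N\text{ units and }s_b\le k_0.\tag{9}$$

A bin $b$ of level $s<d$ is a union of $R^{d-s}$ parallel slabs, at most a fraction $N^{-c_2}$ of which are irregular bins. Hence w.v.h.p. the number of its units that lie in irregular bins is at most

$$R^{d-s}\big(k_0+AN^{-c_2}\log N\big)=o(n_b).\tag{10}$$

### 4.2. Constructing the Control Group

**Proposition 2.** *W.v.h.p., $\mathrm{OPT}\le\sum_{b\in B}(x_b+s_b)^+$.*

**Proof.** The bad bins are balanced first. Call a control in a bad bin *private* if it lies in no other bad bin. In each bad bin, mark as many treated units as their excess, if any, over the private controls. Discard all marked units. Their number is at most the stated bound.

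Let $T_i'$ be what remains of $T_i$. Choose disjoint sets $E_1,E_2$ of private controls such that $E_i$ and $T_i'$ have equal counts in every bad bin. Make all these choices by a rule that uses only $B$ and the units in bad bins.

Let $I_i^\circ$ be the clean part of $I_i$. Start with $F_i'$ equal to the clean part of $F_i$, and define

$$r_i=a(T_i')-a(E_i)-a(F_i')-a(I_{3-i}^\circ).\tag{11}$$

This vector vanishes on $B$. In a top bin $b\notin B$, it differs by at most $k_0$ from the vector in brackets in (8). If the count of $I_{3-i}$ in $b$ does not deviate, then $|r_i(b)|\le3\delta_0\lambda+k_0$. If it deviates, the choice of $\varepsilon$ still gives $|r_i(b)|\le2\gamma\lambda$.

In each bin of the latter kind, choose $|r_i(b)|$ clean units, from $U_i$ if $r_i(b)>0$ and from $F_i$ otherwise. There are enough of them, by (9) and because $b$ is not bad. Add the chosen units of $U_i$ to $F_i'$, remove the chosen units of $F_i$, and recompute (11). Any top bin contains at most $k_0$ units chosen for other bins. Thus $r_i$ still vanishes on $B$, and $|r_i(b)|\le3\delta_0\lambda+2k_0\le\delta\lambda$ in every top bin.

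In bins of lower level, $n_b\ge\lambda R$, so w.v.h.p. all the Poisson counts are within $o(n_b)$ of their means. Every modification above involved only units in irregular bins. By (8) and (10), $r_i(b)=o(n_b)$. Similarly, (9) and (10) show that every helper list of a bin $b\notin B$ has at least $\theta n_b$ clean members.

Now fix $i$. Condition on everything outside raw reserve $i$ and on the lengths of its helper lists. This determines $B$. Condition further on the units of raw reserve $i$ that are not clean. This determines $r_i$ and the numbers of clean helpers, and hence whether the bounds required by Proposition 1 hold. The clean absorber units remain independent Poisson processes with fair on/off labels. The clean helpers remain independent and uniform on their permitted cells. Proposition 1 therefore applies. W.v.h.p., the clean part of raw reserve $i$ has a subset $J_i$ with $a(J_i)=a(I_i^\circ)+r_i$.

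By a union bound, this holds for both $i$. The six sets $E_i,F_i',J_i$ are disjoint, and (11) gives

$$\sum_{i=1}^2\big[a(E_i)+a(F_i')+a(J_i)\big]=a(T_1')+a(T_2').$$

Their union is the required control group. □

### 4.3. Proofs of the Theorems

For Theorems 1 and 2, note that $h\lambda=\alpha\log N$. Let $f_b$ and $g_b$ be the averages of $f$ and $g$ over a top bin $b$, and put $h_b=(\sqrt{g_b}-\sqrt{f_b})^2$. As $R\to\infty$, uniform continuity gives $h_b\ge h-o(1)$. In the Poisson model, Markov's inequality applied to $(g_b/f_b)^{x_b/2}$ gives, for fixed $k$,

$$\Pr(x_b>-k)=O(e^{-\lambda h_b}).\tag{12}$$

For a lower bound, consider $j+1$ treated units and $j$ controls, where $j=\lfloor\lambda\sqrt{f_bg_b}\rfloor$. By Stirling's formula, for every $\lambda>0$,

$$\Pr(x_b>0)\ge c\,\lambda(1+\lambda)^{-2}e^{-\lambda h_b}$$

with a constant $c>0$. For any $\epsilon>0$, a positive fraction of the $N/\lambda$ bins of some largest cluster have $h_b\le h+\epsilon$, and their counts are independent. Chernoff's inequality then shows, in both models, that

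$$\text{if }\limsup\alpha<1,\text{ then for every }\epsilon>0,\text{ w.h.p. }Z\ge N^{1-\alpha-\epsilon}.\tag{13}$$

One further comparison of the models is needed. If an event depends only on the labeled units in two top bins, conditioning on the sample sizes multiplies its probability by $O(1)$. The reason is that the two totals outside these bins are independent of the event, and each has point probabilities $O(N^{-1/2})$.

**Proof of Theorem 2.** W.v.h.p. no bin of level below $d$ is overfull, because its mean excess is at most $-10\gamma n_b$. Every feasible solution discards at least $x_b$ units from each overfull top bin $b$. At least $x_b-s_b$ of these lie in no other overfull bin, because overfull bins are irregular. Hence $\mathrm{OPT}\ge\sum_{b:x_b>0}(x_b-s_b)$. Together with Proposition 2 and (9), this gives, w.v.h.p.,

$$|\mathrm{OPT}-Z|\le\sum_{b\text{ top}}s_b\,\mathbf 1\{x_b+s_b>0\}\le k_0X.$$

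Here $X$ counts the ordered pairs $(b,b')$ of distinct top bins that share a unit, with $b'$ irregular, $x_b>-k_0$, and at most $A\log N$ units in $b$.

Each $b$ occurs in $O(\log N)$ such pairs, and only if $s_b\ge1$. By (12) and Lemma 7,

$$EX\le N^{1-\alpha-c_2+o(1)}.$$

Whether a pair is counted depends only on the units in its two bins, so the same bound holds under Assumption 1. Markov's inequality proves the first assertion with $c=c_2/2$. The second follows because $\mathrm{OPT}$ and $Z$ are integers, and the third follows from (13). □

**Proof of Theorem 1.** It suffices to treat subsequences along which $\alpha$ has a limit $\alpha_\infty\in[0,\infty]$. If $\alpha_\infty<1$, then (13) gives an overfull bin w.h.p., and no solution exists.

If $1\le\alpha_\infty<\infty$, Theorem 2 gives $\mathrm{OPT}=Z$ w.h.p. If in addition $\alpha_\infty>1$, then (12) and a union bound give $Z=0$ w.h.p.

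If $\alpha_\infty=\infty$, replace $R$ by an integer multiple for which $\alpha\in[2,2^{d+1}]$. W.h.p. a perfectly optimized solution exists for these finer bins, and it is also one for the original bins. □

**Proof of Theorem 3.** Let $(u,w)$ attain $V$, and let $m_0>0$ be a constant with $2m_0\le f,g$. For $\epsilon\in(0,1)$, put

$$u'=(1-\epsilon)u+\epsilon m_0/f,\qquad w'=(1-\epsilon)w+\epsilon m_0/g.$$

Both functions are bounded away from zero and one, and $(u'f)_D=(w'g)_D$. Refine the bins, if necessary, so that $\lambda$ has order $\log N$. In the Poisson model, keep each treated unit with probability $u'$, and apply Proposition 2 to the pair $(u'f,g)$. By Lemma 7 and (9), only $O(|B|\log N)=o(N)$ further units are discarded. W.v.h.p. there are thus balanced groups of size at least $((1-\epsilon)V-o(1))N$. The same holds w.h.p. under Assumption 1.

Conversely, suppose that along a subsequence there are balanced groups of size at least $(V+\epsilon)N$ with probability bounded away from zero. The counting measures of the samples, divided by $N$, converge weakly in probability to the measures with densities $f$ and $g$. One can therefore choose a sequence of realizations that have such groups and for which this convergence holds. Along a further subsequence, the normalized counting measures of the groups converge weakly to measures with densities $uf$ and $wg$, for some $0\le u,w\le1$. Because $R\to\infty$, these measures have equal marginals on every cluster. Their mass is at least $V+\epsilon$, contradicting the definition of $V$. □

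### 4.4. Discussion of Results

Theorem 1 measures what is gained by balancing groups instead of matching units. Exact one-to-one matching on bins corresponds to the single cluster $[K]$. When $f<g$ everywhere, it permits order $(N/\log N)^{1/K}$ bins per covariate. Under Assumptions 1 and 2, balancing all marginals permits order $N/\log N$, and balancing all pairs permits order $(N/\log N)^{1/2}$. The threshold for a family of clusters is the smallest of the thresholds for its members taken separately. To first order, requiring one control group to serve all of them costs nothing.

The theorem also supplies the solutions assumed by Nikolaev et al. (2013). Suppose that ignorability holds and that the mean untreated response is a sum of Lipschitz functions of the clusters. Their within-bin argument bounds the conditional bias of a perfectly optimized group, chosen from the covariates alone, by $O(1/R)$. Under the assumptions of Theorem 1, such groups exist w.h.p. with $R$ of order $R^*$, giving bias $O((\log N/N)^{1/d})$.

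## 5. Research Directions

The exchanges in Lemma 6 evaluate subset-sum probabilities, so the construction is not efficient. In the model studied here, the failure of a heuristic when no bin is overfull is asymptotically a failure of search. Whether solutions can be found efficiently near the threshold is a separate question.

The constants in the proof grow quickly with $K$, and no practical sample size is claimed. A theory with $K$ increasing would have to account for the entropy of the balance constraints as well as for overfull bins. Densities that vanish or have unbounded support, bins chosen from the data, and the boundary case in which (1) is solvable only with $\eta=0$ are also not covered by Theorems 1 and 2.
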